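\documentclass{siamart251216}
\usepackage{amsfonts,enumerate}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\St}{\operatorname{St}}
\newcommand{\Skew}{\operatorname{skew}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Cay}{\operatorname{Cay}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\mathrm i}
\newsiamremark{remark}{Remark}

\title{Optimal multi-query evaluation of retraction curves on the Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolation and line search on the Stiefel manifold $\St(n,p)$ evaluate one retraction curve $t\mapsto R_U(t\xi)$ at many parameters $t$. This work determines how much precomputation can save when the curve is evaluated exactly by a straight-line program. Let $2p\le n=\mathcal O(p)$, and let $\kappa$ solve $\omega(1,\kappa,1)=3-\kappa$, where $\omega(\cdot,\cdot,\cdot)$ is the exponent of rectangular matrix multiplication.

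Curves of the Cayley retraction can be evaluated with $\mathcal O(p^{3-\kappa+\varepsilon})$ operations per query, and with $\mathcal O(p^{5/2})$ if only schoolbook products are used. No globally defined analytic retraction that is equivariant under $O(n)\times O(p)$ has a smaller exponent: for almost every $(U,\xi)$ it needs $\Omega(p^{3-\kappa})$ operations, whatever is precomputed. The exponents also match when storage is limited to $\mathcal O(p^{2+\delta})$ numbers, for every $\delta\ge0$.

The polar-light retraction and the Euclidean geodesics need $\Omega(p^{4/(1+\kappa)})$ operations for almost every $(U,\xi)$. This exponent is strictly larger unless the matrix multiplication exponent $\omega$ equals two. A modified Cayley retraction is second-order accurate under the Euclidean metric, has a closed-form inverse, and attains the optimal exponent. Numerical stability and approximate evaluation are not addressed.
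\end{abstract}

\section{Introduction}
A retraction is seldom evaluated just once. Piecewise interpolation of manifold data samples a curve $t\mapsto R_U(t\xi)$ at many parameters, and a line search probes such a curve until a step is accepted. In both cases the point $U$ and the direction $\xi$ are known before $t$. The work then splits into a precomputation, which is done once, and a query, which is repeated for each $t$.

We study this setting on the Stiefel manifold $\St(n,p)$ of orthonormal $p$-frames in $\R^n$. The retractions in common use include
\begin{enumerate}[(1)]
\item the Riemannian exponential maps of the $\beta$-metrics \cite{HML,ZH},
\item the polar factor retraction and the QR retraction \cite{AMS},
\item the Cayley retraction \cite{WY,ZS},
\item the Grassmann-like quasi-geodesics \cite{BZ},
\item the polar-light retraction and its Cayley-accelerated variant \cite{JZ,JZ2}.
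\end{enumerate}
Jensen and Zimmermann \cite{JZ} compare these maps in the multi-query setting. For the polar factor and polar-light retractions, they precompute spectral decompositions, so that a query consists of scalar function evaluations and dense matrix products at a cost of $\mathcal O(np^2)$. They regard the Cayley retraction as lacking such a parameterization, and they leave the case of the QR retraction open. Their comparison concerns particular implementations. It raises the question of what the best possible implementation costs, and for which retraction this cost is least.

We answer this question at the level of exponents, for exact evaluation. Let $\omega(x,y,z)$ be the exponent of multiplying a $(p^x\times p^y)$- by a $(p^y\times p^z)$-matrix, let $\omega=\omega(1,1,1)$, and define $\kappa\in[\frac12,1]$ by
\begin{equation}\label{eq:kappa}
\omega(1,\kappa,1)=3-\kappa .
\end{equation}
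The main findings, stated here for $2p\le n=\mathcal O(p)$, are:
\begin{itemize}
\item Every Cayley curve can be evaluated with $\mathcal O(p^{3-\kappa+\varepsilon})$ operations per query. With schoolbook products, the cost is $\mathcal O(np^{3/2})$ for all $n\ge p$.
\item Every analytic, equivariant retraction on the full tangent bundle needs $\Omega(p^{3-\kappa})$ operations for almost every $(U,\xi)$, even with unlimited precomputation. So does the QR retraction. Within this class the Cayley retraction has the optimal exponent, also under any storage budget $\mathcal O(p^{2+\delta})$, $\delta\geq 0$.
\item The polar-light retractions, the Grassmann-like quasi-geodesics and the geodesics of all $\beta$-metrics with $\beta\ne\frac12$ need $\Omega(p^{4/(1+\kappa)})$ operations for almost every $(U,\xi)$. Unless $\omega=2$, they are therefore more expensive than the Cayley retraction by a power of $p$.
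\item For each $\beta$-metric, there is a second-order retraction with closed-form inverse that attains the exponent $3-\kappa$.
\end{itemize}
For orientation, putting the schoolbook exponent $2+y$ in place of $\omega(1,y,1)$ turns $3-\kappa$ and $4/(1+\kappa)$ into $5/2$ and $8/3$.

The algorithm rests on deadbeat pole assignment \cite{Kailath} and the Woodbury identity. Hessenberg reductions are the established tool for shifted linear systems, see \cite{BBD}. The closest earlier trade-off between storage and query time known to us is that of van den Brand and Saranurak \cite{BS}. It concerns single entries of the adjugate of a polynomial matrix and builds on \cite{JV,ZLS}.

Classical lower bounds under precomputation count parameters \cite[Chapter 5]{BCS}, which gives only $\Omega(np)$ here. Reductions from matrix multiplication by differentiation are standard in the absence of precomputation \cite[Chapter 16]{BCS}. We combine differentiation with a projection that removes the precomputed numbers. The use of Borel-fixed subspaces in this step is adapted from Landsberg and Micha{\l}ek \cite{LM}.

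{\em Organization:} Section~\ref{sec:bg} fixes the retractions and the cost model. The algorithm is given in Section~\ref{sec:up}, and the lower bounds and the resulting exponents in Section~\ref{sec:low}. Section~\ref{sec:end} concludes.

\section{Background}\label{sec:bg}
Let $\St(n,p)=\{U\in\R^{n\times p}\mid U^TU=I_p\}$ and $E=\left[\begin{smallmatrix}I_p\\0\end{smallmatrix}\right]$. Given an orthogonal completion $\mathbf Q=[U\ U_\perp]$, a tangent vector at $U$ has the form $\xi=UA+U_\perp B$ with $A\in\Skew(p)$ and $B\in\R^{(n-p)\times p}$. The $\beta$-metric is $\|\xi\|^2=\beta\|A\|_F^2+\|B\|_F^2$. It is Euclidean for $\beta=1$ and canonical for $\beta=\frac12$.

\subsection{The retractions under consideration}
A retraction satisfies $R_U(t\xi)=U+t\xi+\mathcal O(t^2)$. We call it {\em analytic} if it is defined and real-analytic on the whole tangent bundle. We call it {\em equivariant} if
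\[
R_{OUP}(O\xi P)=O\,R_U(\xi)\,P\qquad\text{for all }O\in O(n),\ P\in O(p).
\]
The following retractions have both properties, see \cite{JZ,ZH} for the formulas:
\begin{align}
R^{\sf Cay}_U(\xi)&=-U+(2U+U_\perp B)\big(I-\tfrac12A+\tfrac14B^TB\big)^{-1},\label{eq:cay}\\
R^{\sf PL}_U(\xi)&=(Uf(A)+U_\perp B)(I+B^TB)^{-\frac12},\label{eq:pl}\\
\Exp^\beta_U(\xi)&=\mathbf Q\exp\begin{bmatrix}2\beta A&-B^T\\B&0\end{bmatrix}E\,\exp((1-2\beta)A).\label{eq:exp}
\end{align}
In \eqref{eq:pl}, $f(z)=e^z$ gives the polar-light retraction, and $f(z)=\frac{1+z/2}{1-z/2}$ gives its Cayley-accelerated variant. For $\beta=0$, \eqref{eq:exp} is the Grassmann-like quasi-geodesic. The polar factor retraction $(U+\xi)(I+\xi^T\xi)^{-\frac12}$ is also analytic and equivariant.

The QR retraction is $(U+\xi)\mathcal R^{-1}$, where $\mathcal R$ is the upper triangular Cholesky factor of $I+\xi^T\xi$. It is analytic, but equivariant only under left multiplication.

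\subsection{The cost model}
Fix a countable library of real-analytic functions of at most two variables, each on an open domain. It contains the four arithmetic operations and may contain square roots, exponentials and so on.

A {\em program} has the inputs $t$ and $c_1,\dots,c_N$ and consists of $T$ {\em steps}. Each step applies a library function to inputs or to earlier results. The outputs are results of designated steps. The program {\em evaluates} a curve $\gamma$ if, for some $c\in\R^N$, its output equals $\gamma(t)$ for all $t$ in a nonempty open interval. We call the $c_i$ the {\em stored numbers}.

Both the program and the stored numbers may depend on $\gamma$ in an arbitrary way. Since a step reads at most two numbers, we may assume $N\le 2T$. Lower bounds in this model also cover programs that branch on comparisons, because these follow a fixed path on some subinterval.

\subsection{Matrix multiplication exponents}
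The function $\omega(x,y,z)$ is the same over $\R$ and $\C$. It is homogeneous and convex, and it is nondecreasing and $1$-Lipschitz in each argument \cite{BCS,LR}. Hence $\omega(1,y,1)+y$ is continuous and strictly increasing in $y$. It is at most $3$ at $y=\frac12$ and at least $3$ at $y=1$. So \eqref{eq:kappa} has a unique solution, and $\kappa=1$ if and only if $\omega=2$. Convexity gives $\kappa\ge1/(\omega-1)$. The bound $\omega\le9/4$ of \cite{OAI}, which we do not use below, thus gives $3-\kappa\le2.2$.

For real $a,b,c\ge1$, put
\[
\rho(a,b,c)=2^{\omega(\log_2a,\,\log_2b,\,\log_2c)} .
\]
Then $\rho(p^x,p^y,p^z)=p^{\omega(x,y,z)}$. Multiplying one argument by $\lambda\ge1$ multiplies $\rho$ by a factor in $[1,\lambda]$.

The {\em rank} of a complex bilinear map is the least $s$ for which it is a sum of $s$ terms $(X,Y)\mapsto u(X)v(Y)w$ with linear forms $u,v$. The limits of maps of rank at most $s$ have {\em border rank} at most $s$, and they form a Zariski-closed set. A {\em restriction} of a bilinear map is obtained by composing it with linear maps on its two arguments and on its value. Restrictions do not increase the border rank.

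We write $\langle a,b,c\rangle$ for the product of an $(a\times b)$- and a $(b\times c)$-matrix, and $\ell\odot\langle a,b,c\rangle$ for $\ell$ independent such products. We use the asymptotic sum inequality \cite{Sch,Str} in the form
\begin{equation}\label{eq:asi}
\ell\odot\langle a,b,c\rangle\text{ has border rank at most }s\quad\Longrightarrow\quad\ell\,\rho(a,b,c)\le s .
\end{equation}
Indeed, $\rho(a,b,c)$ is the asymptotic rank of $\langle a,b,c\rangle$. Asymptotic rank is at most border rank, and it is multiplied by $\ell$ under $\ell$-fold direct sums.

\section{Multi-query evaluation of the Cayley retraction}\label{sec:up}
\subsection{Splitting a resolvent}
A resolvent of size $d$ has rational entries of degree up to $d$. Up to a correction of rank $\mathcal O(d/m)$, the degree can be lowered to $\mathcal O(m)$.

\begin{lemma}\label{lem:split}
Let $S\in\R^{d\times d}$, $C\in\R^{n\times d}$, $L\in\R^{d\times p}$ and $m\ge1$. There is an $r\le2d/m$ with the following property. After storing $\mathcal O(m(n+r)(p+r))$ numbers, one can compute $C(I-tS)^{-1}L$ at every real $t$ for which the inverse exists by
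\begin{itemize}
\item $\mathcal O(m(n+r)(p+r))$ arithmetic operations,
\item the inversion of one $(r\times r)$-matrix, and
\item two matrix products of the formats $\langle r,r,p\rangle$ and $\langle n,r,p\rangle$.
\end{itemize}
\end{lemma}
\begin{proof}
After a change of basis, $S$ is the direct sum of the companion matrices of its invariant factors $f_1\mid f_2\mid\cdots$. Let $g$ be the last invariant factor of degree at most $m$, or $g=1$ if there is none. Then $g$ annihilates all blocks of size at most $m$.

A block of size $k>m$ has the columns $e_2,\dots,e_k$, followed by a column of coefficients. Replace its columns $m,2m,\dots$ and its last column by zero. This changes $\lceil k/m\rceil\le2k/m$ columns and leaves a matrix whose $m$th power vanishes. Doing so in all large blocks gives
\[
S=S_0+KV,\qquad K\in\R^{d\times r},\quad V\in\R^{r\times d},\quad r\le 2d/m,
\]
where $S_0$ is annihilated by $\mu(z)=z^mg(z)$, a polynomial of degree $h\le2m$.

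Put $\tilde\mu(t)=t^h\mu(1/t)$. If $I-tS$ is invertible, then $\tilde\mu(t)\ne0$, because the roots of $g$ are eigenvalues of $S$. Let $Z(t)=(I-tS_0)^{-1}$. Since $\mu(S_0)=0$, the matrix $\tilde\mu(t)Z(t)$ is a polynomial in $t$ of degree less than $h$. We store the coefficients of $\tilde\mu$ and of
\[
\tilde\mu(t)\begin{bmatrix}C\\V\end{bmatrix}Z(t)\begin{bmatrix}L&K\end{bmatrix}.
\]
Horner's rule then yields $CZL$, $CZK$, $VZL$ and $VZK$ at the stated cost. The Woodbury identity gives
\[
C(I-tS)^{-1}L=CZL+t\,(CZK)\,(I-t\,VZK)^{-1}(VZL).
\]
The inner matrix is invertible because $\det(I-tS)=\det(I-tS_0)\det(I-t\,VZK)$.
\end{proof}

The inversion requires no branching. Write $M^{-1}=(M^TM)^{-1}M^T$ and apply recursive block elimination to the positive definite matrix $M^TM$. This costs $\mathcal O(r^{\omega+\varepsilon})$ operations, or $\mathcal O(r^3)$ with schoolbook products.

\subsection{Retraction order}
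The Cayley retraction has order two under the canonical metric. A shear of the tangent space transfers this property to the other metrics. Define
\begin{equation}\label{eq:shear}
R^{{\sf Cay},\beta}_U(\xi)=R^{\sf Cay}_U\Big(UA+U_\perp B\big(I+(\tfrac12-\beta)A\big)\Big),
\end{equation}
so that $R^{{\sf Cay},1/2}=R^{\sf Cay}$.

\begin{lemma}\label{lem:order}
The map \eqref{eq:shear} is an analytic, equivariant retraction with closed-form inverse. It has order two under the $\beta$-metric.
\end{lemma}
\begin{proof}
Analyticity and equivariance are inherited from \eqref{eq:cay}. Up to terms of order three, both \eqref{eq:shear} and \eqref{eq:exp} equal
\[
\mathbf Q\begin{bmatrix}I+A+\frac12(A^2-B^TB)\\ B+(1-\beta)BA\end{bmatrix}.
\]
The inverse Cayley retraction of $U_1$ is $\eta=2UF^T+2U_1F-2U$ with $F=(I+U^TU_1)^{-1}$, see \cite{ZS}. From it we recover $A=U^T\eta$ and $\xi=UA+(\eta-UA)(I+(\frac12-\beta)A)^{-1}$. The last inverse exists because $A$ is skew-symmetric.
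\end{proof}

\subsection{Computing the retraction curves}
\begin{theorem}\label{thm:up}
Let $n\ge p$ and $1\le m\le p$. For every $\beta$ and every $(U,\xi)$, the curve $t\mapsto R^{{\sf Cay},\beta}_U(t\xi)$ can be evaluated at all real $t$ from $\mathcal O(mnp)$ stored numbers. A query takes $\mathcal O(mnp)$ arithmetic operations, one inversion of size $r\le8p/m$, and two products of the formats $\langle r,r,p\rangle$ and $\langle n,r,p\rangle$. With $m=\lceil\sqrt p\,\rceil$ and schoolbook products, the cost is $\mathcal O(np^{3/2})$.
\end{theorem}
\begin{proof}
Put $B(t)=tB+(\frac12-\beta)t^2BA$. The curve is $-U+P(t)G(t)^{-1}$, where
\[
P(t)=2U+U_\perp B(t)=\sum_{i=0}^2t^iP_i,\qquad
G(t)=I-\tfrac t2A+\tfrac14B(t)^TB(t)=I-\sum_{i=1}^4t^iG_i .
\]
The symmetric part of $G(t)$ is positive definite, so $G(t)$ is invertible for real $t$. Let
\[
S=\begin{bmatrix}G_1&G_2&G_3&G_4\\I&0&0&0\\0&I&0&0\\0&0&I&0\end{bmatrix},\qquad
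L=\begin{bmatrix}I\\0\\0\\0\end{bmatrix},\qquad
C=\begin{bmatrix}P_0&P_1&P_2&0\end{bmatrix}.
\]
Then $\det(I-tS)=\det G(t)$, and the blocks of $(I-tS)^{-1}L$ are $t^iG(t)^{-1}$ for $i=0,\dots,3$. Hence $P(t)G(t)^{-1}=C(I-tS)^{-1}L$, and Lemma~\ref{lem:split} applies with $d=4p$. The schoolbook cost is $\mathcal O(mnp+np^2/m)$.
\end{proof}

The precomputation consists of one Frobenius normal form of size $4p$ and $\mathcal O(mnp^2)$ further operations. The completion $U_\perp$ is not needed, since $U_\perp B=\xi-UA$.

\section{Lower bounds}\label{sec:low}
Differentiating a program twice with respect to the data $(U,\xi)$ produces a bilinear algorithm. The stored numbers contribute an unknown term, but this term takes its values in a space of dimension $N$. If enough queries are combined, it can be projected away.

\subsection{Eliminating the stored numbers}
Call a complex bilinear map $H$ {\em $(N,s)$-reducible} if its target space has a subspace $Z$ of dimension at most $N$ such that $H$ modulo $Z$ has border rank at most $s$. This property passes to restrictions.

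It is also a Zariski-closed condition on $H$. To see this, we may assume that $N$ is at most the dimension of the target and that $\dim Z=N$. The admissible pairs $(H,Z)$ form a closed set, as one sees in a local trivialization of the quotient bundle over the Grassmannian. The Grassmannian is complete, so the projection to $H$ is closed.

\begin{lemma}\label{lem:hess}
Let $\Theta\subset\R^D$ be open and connected, let $J$ be an open interval, and let $G:\Theta\times J\to\R^M$ be analytic. Consider the set of $\theta$ for which $G(\theta,\cdot)$ is evaluated, on a subinterval of $J$, by a program with at most $N$ stored numbers and at most $T$ steps. If this is not a null set, then for {\em all} $\theta\in\Theta$, $m\ge1$ and $t_1,\dots,t_m\in J$, the complexified Hessian
\[
H:(X,Y)\mapsto\big(D_\theta^2G(\theta,t_j)[X,Y]\big)_{j=1}^m
\]
is $(N,2mT)$-reducible.
\end{lemma}
\begin{proof}
There are countably many programs and countably many intervals with rational endpoints. Hence one program $\Phi(c,t)$ and one interval $J_0\subset J$ serve a non-null set of $\theta$. Fix $t_1,\dots,t_m\in J_0$, and consider the pairs $(c,\theta)$ with
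\[
\Phi(c,t_j)=G(\theta,t_j),\qquad j=1,\dots,m .
\]
They form an analytic subset of an open set, and thus a countable union of submanifolds \cite{BM}. Its projection to $\Theta$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. So there is a smooth map $\theta\mapsto c(\theta)$ on a nonempty open set with $\Phi(c(\theta),t_j)=G(\theta,t_j)$ for all $j$. There, the chain rule gives
\begin{equation}\label{eq:chain}
D^2_\theta G[X,Y]=D_c\Phi\,\big[D^2c[X,Y]\big]+D_c^2\Phi\,\big[Dc[X],Dc[Y]\big].
\end{equation}
Stacked over $j$, the first term lies in the range of one matrix with $N$ columns.

For the second term, consider a step $y=\varphi(y_1,y_2)$. Its Hessian with respect to $c$ is
\[
D^2y[u,v]=\sum_{a=1}^2\partial_a\varphi\,D^2y_a[u,v]+\sum_{a=1}^2Dy_a[u]\Big(\sum_{b=1}^2\partial_a\partial_b\varphi\,Dy_b[v]\Big).
\]
Each step thus introduces at most two new products of linear forms. By induction, $D_c^2\Phi(c,t_j)$ has rank at most $2T$, and the stacked second term of \eqref{eq:chain} has rank at most $2mT$.

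Hence $H$ is $(N,2mT)$-reducible for $\theta$ in a nonempty open set. Reducibility is defined by polynomial equations, and $H$ depends analytically on $\theta$ and on the $t_j$. The identity theorem extends the conclusion first to all $\theta\in\Theta$, and then from $J_0^m$ to $J^m$.
\end{proof}

For matrix products, a small subspace $Z$ can be removed at the price of a constant factor.

\begin{lemma}\label{lem:borel}
If $\ell\odot\langle a,b,c\rangle$ is $(N,s)$-reducible and $N\le\ell ac/8$, then $\rho(a,b,c)\le8s/\ell$.
\end{lemma}
\begin{proof}
The admissible subspaces $Z\subset(\C^{a\times c})^\ell$ of dimension $N$ form a nonempty closed subset of a Grassmannian. The group $(GL_a\times GL_c)^\ell$ acts on the target by $Z_j\mapsto g_jZ_jh_j^T$. It preserves this subset, because its action can be absorbed into the two arguments.

By Borel's fixed point theorem \cite[Theorem 10.4]{Borel}, some admissible $Z$ is invariant under all upper triangular $g_j,h_j$. The diagonal matrices act on the matrix units with distinct characters, so $Z$ is spanned by matrix units. If $Z$ contains the unit $(u,v)$ of the $j$th summand, then it contains all units $(u',v')$ of that summand with $u'\le u$ and $v'\le v$.

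At least $\ell/2$ summands contain at most $ac/4$ units of $Z$. In these summands, $Z$ contains no unit with $u>a/2$ and $v>c/2$. The projection to those positions annihilates $Z$. It leaves at least $\ell/2$ independent products $\langle\lceil a/2\rceil,b,\lceil c/2\rceil\rangle$, whose direct sum therefore has border rank at most $s$. By \eqref{eq:asi},
\[
\rho(a,b,c)\le4\rho(\lceil a/2\rceil,b,\lceil c/2\rceil)\le8s/\ell .
\]
\end{proof}

\subsection{The Hessian of a retraction curve}\label{sec:setup}
Let $n\ge2p$, and let $R$ be an analytic retraction. We parameterize the tangent bundle by
\[
\theta=(W,\Gamma,A,B)\ \mapsto\ (U,\xi)=\Big(e^WEe^\Gamma,\ e^W\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]e^\Gamma\Big),
\]
with $W\in\Skew(n)$, $\Gamma,A\in\Skew(p)$ and $B\in\R^{(n-p)\times p}$. This map is onto. By Sard's and Fubini's theorems, the preimage of a non-null set is non-null.

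Suppose that programs with $N$ stored numbers and $T$ steps evaluate the curves of a non-null set of $(U,\xi)$. Then Lemma~\ref{lem:hess} applies to $G(\theta,t)=R_U(t\xi)$. It lets us inspect the Hessian at any point $\theta=(0,0,A,B)$ of our choice. Write $Q(t)=R_E\big(t\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]\big)$.

If $R$ is equivariant, the mixed derivative of $G$ in the directions $W$ and $\Gamma$ is $WQ(t)\Gamma$. Choose a set $\mathcal I$ of at most $n/2$ row indices and a set $\mathcal J$ of at most $p/2$ column indices, and put
\[
a=\lceil n/2\rceil,\qquad c=\lceil p/2\rceil .
\]
Choose $a$ rows $\mathcal I'$ outside $\mathcal I$ and $c$ columns $\mathcal J'$ outside $\mathcal J$. Let the only nonzero blocks of $W$ and $\Gamma$ be
\[
W_{\mathcal I'\mathcal I}=X=-W_{\mathcal I\mathcal I'}^T,\qquad \Gamma_{\mathcal J\mathcal J'}=Y=-\Gamma_{\mathcal J'\mathcal J}^T .
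\]
The $(\mathcal I',\mathcal J')$-block of $WQ(t)\Gamma$ is $XQ_{\mathcal I\mathcal J}(t)Y$. Consequently, for all $t_1,\dots,t_m$,
\begin{equation}\label{eq:XQY}
(X,Y)\mapsto\big(X\,Q_{\mathcal I\mathcal J}(t_j)\,Y\big)_{j=1}^m\quad\text{is $(N,2mT)$-reducible.}
\end{equation}
It remains to find curves whose blocks $Q_{\mathcal I\mathcal J}(t)$ span a large space of matrices.

\subsection{Equivariant retractions and the QR retraction}
Let $mb\le p/2$ and $\sigma\in\R^m$. Take $A=0$, and let $B$ be zero except for the upper left block $\diag(\sigma)\otimes I_b$. Let $\mathcal J=\{1,\dots,mb\}$ and $\mathcal I=\mathcal J\cup(p+\mathcal J)$.

\begin{lemma}\label{lem:indep}
If $R$ is analytic and equivariant, then
\[
Q_{\mathcal I\mathcal J}(t)=\begin{bmatrix}\diag(x_1(t),\dots,x_m(t))\otimes I_b\\ \diag(y_1(t),\dots,y_m(t))\otimes I_b\end{bmatrix}.
\]
For some $\sigma$, the functions $z_j=x_j+\ii y_j$, $j=1,\dots,m$, are linearly independent over $\C$.
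\end{lemma}
\begin{proof}
Let $P\in O(b)$ act simultaneously on the $j$th group of $b$ columns and on the two corresponding groups of rows. This fixes $E$ and the tangent vector, and hence it fixes $Q(t)$. The choice $P=-I$ shows that these columns of $Q(t)$ vanish outside the two groups of rows. The two remaining blocks commute with $O(b)$ and are therefore scalar.

Orthonormality gives $x_j^2+y_j^2=1$, and the retraction property gives $z_j=1+\ii\sigma_jt+\mathcal O(t^2)$. Equivariance has two further consequences. Permuting the $\sigma_j$ permutes the $z_j$. Replacing $\sigma_j$ by $-\sigma_j$ replaces $z_j$ by $\bar z_j=1/z_j$ and leaves the other functions unchanged.

Suppose that $z_1,\dots,z_k$ are dependent for every $\sigma$, with $k\le m$ minimal. Then $k\ge2$. By analyticity, $z_1,\dots,z_{k-1}$ are independent for $\sigma$ in an open dense set. By the symmetries, we can thus choose $\sigma$ with $\sigma_1\neq0$ such that, for all signs $\epsilon_j\in\{\pm1\}$, the functions $z_2^{\epsilon_2},\dots,z_k^{\epsilon_k}$ are independent and become dependent when $z_1$ is added. Hence
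\begin{equation}\label{eq:span}
z_1\in\operatorname{span}_\C\{z_2^{\epsilon_2},\dots,z_k^{\epsilon_k}\}\qquad\text{for every choice of signs.}
\end{equation}
The function $z_1$ is not constant, so it is transcendental over $\C$. Extend the valuation at infinity of $\C(z_1)$ to a valuation $v$ of the field $\C(z_1,\dots,z_k)$. Then $v$ is trivial on $\C$ and $v(z_1)<0$. Choose the signs such that $v(z_j^{\epsilon_j})\ge0$ for $j=2,\dots,k$. Now \eqref{eq:span} gives $v(z_1)\ge0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:low}
Let $n\ge2p$, and let $R$ be an analytic, equivariant retraction or the QR retraction. For almost every $(U,\xi)$ the following holds. If a program with $N$ stored numbers and $T$ steps evaluates $t\mapsto R_U(t\xi)$, and if $m\le p/2$ is a positive integer with $N\le mnp/32$, then
\[
T\ \ge\ \tfrac1{256}\,\rho(n,p/m,p).
\]
\end{theorem}
\begin{proof}
There are countably many triples $(N,T,m)$. It therefore suffices to derive the inequality from the assumption that such programs exist for a non-null set of $(U,\xi)$. Let $b=\lfloor p/(2m)\rfloor\ge p/(4m)$.

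Let $R$ be equivariant, and take $\sigma$ from Lemma~\ref{lem:indep}. In \eqref{eq:XQY}, put $X=[X'\ \ \ii X']$. Split $X'$ into blocks $X_j$ of size $a\times b$ and $Y$ into blocks $Y_j$ of size $b\times c$. Then
\begin{equation}\label{eq:sum}
XQ_{\mathcal I\mathcal J}(t)Y=\sum_{j=1}^mz_j(t)\,X_jY_j .
\end{equation}
Since the $z_j$ are independent, there are $t_1,\dots,t_m$ with $\det[z_j(t_l)]\ne0$. Inverting this matrix shows that $m\odot\langle a,b,c\rangle$ is $(N,2mT)$-reducible. We have $N\le mac/8$, so Lemma~\ref{lem:borel} gives
\[
\rho(n,p/m,p)\le16\,\rho(a,b,c)\le256\,T .
\]

For the QR retraction, take distinct $\sigma_j>0$, $\Sigma=\diag(\sigma)\otimes I_b$ and $\mathcal I=\mathcal J$. Keep the direction $W$, but replace the direction $\Gamma$ by a variation $Y$ of the block $B_{\mathcal J\mathcal J'}$. By left equivariance, the mixed derivative is $W\,\partial_YQ(t)$. The upper $(p\times p)$-block of $Q(t)$ is the inverse Cholesky factor of $I+t^2B^TB$. To first order in $Y$, its $(\mathcal J,\mathcal J')$-block is $-t^2\Sigma(I+t^2\Sigma^2)^{-1}Y$. We obtain the right-hand side of \eqref{eq:sum} with the independent functions $z_j=-t^2\sigma_j/(1+t^2\sigma_j^2)$, and conclude as before.
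\end{proof}

\subsection{The polar-light retraction and the geodesics}
The formulas \eqref{eq:pl} and \eqref{eq:exp} multiply two matrix functions that do not commute. This makes the span of the curve quadratically larger.

\begin{lemma}\label{lem:full}
Let $k$ be odd. Let $R$ be one of the two polar-light retractions \eqref{eq:pl}, or $\Exp^\beta$ with $\beta\ne\frac12$. There is a tangent vector $\left[\begin{smallmatrix}A_0\\B_0\end{smallmatrix}\right]$ at $E\in\St(2k,k)$ such that the upper $(k\times k)$-blocks $M(t)$, $t\in\R$, of the retraction curve span $\C^{k\times k}$.
\end{lemma}
\begin{proof}
Let $B_0=\diag(\sigma_1,\dots,\sigma_k)$ with distinct $\sigma_v>0$. Let $A_0=\epsilon(\Pi-\Pi^T)$, where $\Pi$ is the cyclic shift and $\epsilon>0$. The eigenvectors $a_u$ of $A_0$ are the Fourier vectors, which have no zero entries. The eigenvalues $\alpha_u=2\ii\epsilon\sin(2\pi u/k)$ are distinct because $k$ is odd.

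For \eqref{eq:pl}, we have
\[
M(t)=\sum_{u,v}f(t\alpha_u)\,(1+t^2\sigma_v^2)^{-\frac12}\,(a_u^*e_v)\,a_ue_v^T .
\]
The matrices $(a_u^*e_v)a_ue_v^T$ form a basis. It suffices to show that the $k^2$ scalar functions are independent. Analytic continuation around $t=\ii/\sigma_v$ changes the sign of the $v$th square root and of no other. A linear relation therefore splits into relations among the functions $f(t\alpha_u)$. These are independent: they are either exponentials with distinct exponents, or the constant $1$ together with M\"obius functions with distinct poles.

For \eqref{eq:exp}, let $(\lambda_j,w_j)$, $j=1,\dots,2k$, be orthonormal eigenpairs of $\left[\begin{smallmatrix}2\beta A_0&-B_0\\B_0&0\end{smallmatrix}\right]$. The full curve is
\[
\sum_{j,u}e^{t(\lambda_j+(1-2\beta)\alpha_u)}\,(w_j^*Ea_u)\,w_ja_u^* .
\]
At $\epsilon=0$, the $\lambda_j$ are the distinct numbers $\pm\ii\sigma_v$, and each $E^Tw_j$ is a nonzero multiple of a unit vector $e_v$. For small $\epsilon>0$, all $w_j^*Ea_u$ are therefore nonzero. Since $\beta\ne\frac12$, the $2k^2$ exponents are also distinct for small $\epsilon>0$. So the curve spans $\C^{2k\times k}$, and its upper block spans $\C^{k\times k}$.
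\end{proof}

\begin{theorem}\label{thm:twist}
Let $n\ge2p$, and let $R$ be as in Lemma~\ref{lem:full}. For almost every $(U,\xi)$ the following holds. If a program with $N$ stored numbers and $T$ steps evaluates $t\mapsto R_U(t\xi)$, and if $k\le p/2$ is an odd positive integer with $N\le k^2np/32$, then
\[
T\ \ge\ \frac{\rho(kn,\,p/k,\,kp)}{256\,k^2}.
\]
\end{theorem}
\begin{proof}
Assume again that such programs exist for a non-null set. Let $b=\lfloor p/(2k)\rfloor$ and $\mathcal I=\mathcal J=\{1,\dots,kb\}$. Let $A$ and $B$ be zero except for the upper left blocks $A_0\otimes I_b$ and $B_0\otimes I_b$. By \eqref{eq:pl} or \eqref{eq:exp}, $Q_{\mathcal I\mathcal J}(t)=M(t)\otimes I_b$. With blocks $X_u$ of size $a\times b$ and $Y_v$ of size $b\times c$, this gives
\[
XQ_{\mathcal I\mathcal J}(t)Y=\sum_{u,v=1}^kM_{uv}(t)\,X_uY_v .
\]
Choose $m=k^2$ parameters for which the $M(t_j)$ form a basis. Then the map in \eqref{eq:XQY} restricts to $(X,Y)\mapsto(X_uY_v)_{u,v}$, which is the single product $\langle ka,b,kc\rangle$. Since $N\le(ka)(kc)/8$, Lemma~\ref{lem:borel} applies with $\ell=1$ and $s=2k^2T$. It gives
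\[
\rho(kn,p/k,kp)\le16\,\rho(ka,b,kc)\le256\,k^2T .
\]
\end{proof}

\subsection{The optimal exponent}
\begin{theorem}\label{thm:main}
Let $2p\le n=\mathcal O(p)$ and $p\to\infty$. In the following, upper bounds hold for every $(U,\xi)$ and every $\varepsilon>0$. Lower bounds hold for almost every $(U,\xi)$.
\begin{enumerate}[(a)]
\item Let $0\le\delta\le1-\kappa$, and allow $\mathcal O(p^{2+\delta})$ stored numbers. The curves of $R^{{\sf Cay},\beta}$ can be evaluated in $\mathcal O(p^{\omega(1,1-\delta,1)+\varepsilon})$ steps. Every analytic, equivariant retraction and the QR retraction need $\Omega(p^{\omega(1,1-\delta,1)})$ steps.
\item With unlimited storage, the bounds in {\rm(a)} become $\mathcal O(p^{3-\kappa+\varepsilon})$ and $\Omega(p^{3-\kappa})$.
\item With unlimited storage, both polar-light retractions and $\Exp^\beta$, $\beta\ne\frac12$, need $\Omega(p^{4/(1+\kappa)})$ steps. The gap to {\rm(b)} is
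\[
\frac4{1+\kappa}-(3-\kappa)=\frac{(1-\kappa)^2}{1+\kappa},
\]
which is positive if and only if $\omega>2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Theorem~\ref{thm:up} with $m=\lceil p^\delta\rceil$. The products and the inversion cost $\mathcal O(p^{\omega(1,1-\delta,1)+\varepsilon})$. This dominates the remaining $\mathcal O(p^{2+\delta})$ operations, because
\[
2+\delta\le3-\kappa=\omega(1,\kappa,1)\le\omega(1,1-\delta,1).
\]
Conversely, if $N\le C_0p^{2+\delta}$, apply Theorem~\ref{thm:low} with $m=\lceil16C_0p^\delta\rceil$. As $\delta\le\frac12$, we have $m\le p/2$ for large $p$.

(b) The upper bound is the case $\delta=1-\kappa$ of (a). A program with $T\le p^{3-\kappa}$ steps reads at most $2p^{3-\kappa}$ stored numbers, so the lower bound of that case applies to it.

(c) Put $\delta=2(1-\kappa)/(1+\kappa)\le\frac23$. Then
\[
2+\delta=\frac4{1+\kappa},\qquad1+\frac\delta2=\frac2{1+\kappa},\qquad1-\frac\delta2=\frac{2\kappa}{1+\kappa}.
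\]
We may assume $T\le p^{2+\delta}$, and thus $N\le2p^{2+\delta}$. Let $k$ be the least odd integer with $k\ge8p^{\delta/2}$. For large $p$, Theorem~\ref{thm:twist} applies and gives $T=\Omega(p^\tau)$ with
\[
\tau=\omega\big(1+\tfrac\delta2,1-\tfrac\delta2,1+\tfrac\delta2\big)-\delta
=\frac{2\,\omega(1,\kappa,1)}{1+\kappa}-\frac{2(1-\kappa)}{1+\kappa}=\frac4{1+\kappa}.
\]
\end{proof}

\begin{remark}
Parts (a) and (b) also hold for the resolvent $t\mapsto(I-tS)^{-1}$ of a matrix $S\in\R^{p\times p}$. The upper bounds follow from Lemma~\ref{lem:split}.

For the lower bounds, apply Lemma~\ref{lem:hess} on countably many boxes on which $I-tS$ is invertible. The Hessian is rational in $S$ and the $t_j$, so reducibility extends to all points where it is defined. Take $S=\diag(0,\Lambda,0)$ with blocks of size $\Theta(p)$, where $\Lambda=\diag(\lambda_1,\dots,\lambda_m)\otimes I_b$ has distinct $\lambda_j$. Vary the blocks $(1,2)$ and $(2,3)$ by $X$ and $Y$. The block $(1,3)$ of the resolvent is $t^2X(I-t\Lambda)^{-1}Y$, which is of the form \eqref{eq:sum}.
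\end{remark}

\section{Conclusions and future work}\label{sec:end}
For $2p\le n=\mathcal O(p)$, we have determined the least exponent with which the curves of an analytic, equivariant Stiefel retraction can be evaluated exactly after precomputation. For almost all data, the following holds.
\\
$\bullet$ With $\mathcal O(p^2)$ stored numbers, every such retraction has at least the query exponent $\omega$ of a dense matrix product. In this sense, the parameterizations in \cite{JZ} are optimal for their storage.
\\
$\bullet$ With more storage, the Cayley retraction reaches the optimal exponent $3-\kappa$. The same holds for its variant \eqref{eq:shear}, which has order two under the $\beta$-metric and a closed-form inverse.
\\
$\bullet$ If $\omega>2$, no amount of precomputation brings the polar-light retraction or the Euclidean geodesics down to this exponent. If $\omega=2$, all of these exponents equal two.

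Several questions are not settled here. For the polar factor retraction, the QR retraction and the canonical geodesics, we have proved only the lower bound $3-\kappa$. For the polar-light retraction, the exponent lies between $4/(1+\kappa)$ and $\omega$.

All statements concern exact arithmetic. The lower bounds do not apply to approximations, such as those obtained by interpolating the curve in $t$. The algorithm uses a Frobenius normal form and monomial bases, and we make no claim about its floating-point behavior. A stable realization of the $\mathcal O(np^{3/2})$ scheme would be needed for practical use.

\end{document}
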